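# Polynomial-Time Safe Bayesian Optimization via Additive Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning several controllers on hardware requires exploring many parameters without trying an unsafe setting. For additive Gaussian kernels in dimension $d$, the analysis of SafeCtrlBO gives an expansion budget of order $(\beta\sqrt d/\epsilon)^d$. General safe exploration theory gives $\tilde O(d^2/\epsilon^2)$ evaluations, but selects each one by a nonconvex search in $d$ dimensions. We give a polynomial-time algorithm that certifies the whole $\epsilon$-reachable safe region and returns a controller within $\epsilon$ of the best one in it. With one constraint it uses $\tilde O(d^2/\epsilon^2)$ evaluations, which is optimal up to logarithms. With any fixed number of constraints it uses $\tilde O(d^4/\epsilon^4)$. For three or more constraints, we prove that no polynomial-time algorithm can lower the exponent of $1/\epsilon$ below 4 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

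## 1 Introduction

A cascade control system has many gains, and each trial of a new combination takes time and may damage the plant. Safe Bayesian optimization (BO) starts from a trusted controller and gradually enlarges a set of parameters certified to be safe. To scale with the number of gains, it must limit both the number of trials and the computation needed to choose them.

H. Wang et al. (2024) proposed additive Gaussian kernels for this purpose in SafeCtrlBO. Their Theorem 5.1 gives an expansion budget of $C(\beta\sqrt d/\epsilon)^d$, where $\beta$ is the confidence multiplier. Its proof covers the region with a grid and uses the first-order additive kernel. Their Theorem 5.2 bounds the subsequent maximization stage. We ask whether, for the same kernel, both stages can be completed with polynomially many evaluations and polynomial computation.

**Related work.** SafeOpt and StageOpt (Sui et al., 2015; 2018) have bounds that grow with the number of points in a discretized safe set. Prajapat et al. (2024, Theorem 1) removed this factor, and theirs is the closest earlier guarantee. For additive Gaussian kernels it yields $\tilde O(d^2/\epsilon^2)$ evaluations. Their rule must find a point that is both certified and uncertain, or decide that none exists, and no polynomial running time is established for this step.

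Scalable safe methods have weaker guarantees. LineBO searches along lines, and its authors note that it can fail on a U-shaped safe set (Kirschner et al., 2019). On nonconvex problems, log-barrier methods find approximate stationary points (Usmanova et al., 2022). Additivity makes acquisition tractable in unconstrained BO (Kandasamy et al., 2015; Mutný & Krause, 2018), but safety constraints couple the coordinates again. K. Wang et al. (2021) use separate Gaussian processes (GPs) when each summand is observed. We observe only sums and must recover the summands through safe experiments.

**Our contributions.** 1) To our knowledge, we give the first polynomial-time algorithm that explores and optimizes over the entire reachable region of additive GP constraints. It requires no convexity, and for one constraint it retains the optimal $\tilde O(d^2/\epsilon^2)$ evaluations. 2) We handle any fixed number of constraints with $\tilde O(d^4/\epsilon^4)$ evaluations. 3) For three or more constraints, we determine the statistical price of efficiency. The optimal exponent of $1/\epsilon$ is 2 with unlimited computation and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, exactly 4 in polynomial time.

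## 2 Problem Statement

The parameter domain is $\mathcal A=[0,1]^d$. The performance function is $g_0$, and the safety functions are $g_1,\dots,g_m$. A point $a$ is *safe* if $g_i(a)\ge h_i$ for all $i\ge1$. An evaluation at $a$ returns every $g_i(a)$ with additive noise that is $R$-sub-Gaussian given the past. As in SafeCtrlBO, consecutive evaluations need not be close together.

Each $g_i$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of

$$k(a,a')=\sum_{j=1}^d k_j(a_j,a'_j),\qquad k_j(s,t)=v_j\exp\Big(-\frac{(s-t)^2}{2\ell_j^2}\Big),$$

where $0<v_j\le1$ and $\ell_j\ge\ell$ for some $\ell\in(0,1]$.

The algorithm knows the kernel, the thresholds, the bounds $B,R\ge1$, an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta$. It is given an initial point $a^0$ with $g_i(a^0)\ge h_i+\epsilon$ for all $i\ge1$.

## 3 Safe Bayesian Optimization

Given observations $\mathbf y_n$, a kernel $k$ with Gram matrix $K_n$, and $\lambda>0$, GP regression gives

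$$\mu_n(t)=\mathbf k_n(t)^\top(K_n+\lambda I)^{-1}\mathbf y_n,\qquad \sigma_n^2(t)=k(t,t)-\mathbf k_n(t)^\top(K_n+\lambda I)^{-1}\mathbf k_n(t).$$

We use the following consequence of Abbasi-Yadkori (2012, Theorem 3.11). Suppose that $\|f\|_k\le B$, the inputs are chosen adaptively, and the noise is conditionally $\rho$-sub-Gaussian. Set $\lambda=\rho^2/B^2$. With probability at least $1-\delta'$, for all $n$ and $t$,

$$|f(t)-\mu_n(t)|\le w_n(t):=B\Big(1+\sqrt{\log\det(I+K_n/\lambda)+2\log(1/\delta')}\Big)\sigma_n(t).\tag{1}$$

For an additive kernel, the posterior mean is additive, but the width generally is not. This is why the usual certified set $\{\mu_n-w_n\ge h\}$ is difficult to search.

## 4 SafeProbeBO

### 4.1 Additive Gaussian Kernels

By the RKHS sum rule (Aronszajn, 1950), $g_i(a)=\sum_jg_{ij}(a_j)$ with $\sum_j\|g_{ij}\|_{k_j}^2\le B^2$. Also, $\|k_j(\cdot,s)-k_j(\cdot,t)\|\le|s-t|/\ell$. Hence all $g_i$ and $g_{ij}$ are $L$-Lipschitz in the Euclidean norm, where $L=B/\ell$.

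Define the centered components

$$f_{ij}(t)=g_{ij}(t)-g_{ij}(a^0_j),\qquad\text{so that}\qquad g_i(a)=g_i(a^0)+\sum_jf_{ij}(a_j).$$

The function $f_{ij}$ has norm at most $B$ for the kernel $\bar k_j$ with feature map $t\mapsto k_j(\cdot,t)-k_j(\cdot,a_j^0)$.

A *probe* at $a$ is a batch of at most $N$ evaluations that returns every $f_{ij}(a_j)$ with conditionally $\rho$-sub-Gaussian error. Section 4.3 constructs probes. We fit a one-dimensional GP with kernel $\bar k_j$ to the probe outputs for each $f_{ij}$. Write $\mu_{ij}$ for its current mean and $w_j$ for its width (1), with $\delta'=\delta/(2(m+1)d)$. The width does not depend on $i$.

### 4.2 Acquisition Functions

Set

$$\eta=\epsilon/10,\qquad \tau=\frac{\eta}{L\lceil\sqrt d\rceil},\qquad T_j=(a_j^0+\tau\mathbb Z)\cap[0,1].$$

Let $[a]$ be the coordinatewise nearest point of $\prod_jT_j$, with ties rounded down. Then $\|a-[a]\|_\infty\le\tau$, and

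$$\|a-a'\|_\infty\le r\tau\quad\Longrightarrow\quad|g_i(a)-g_i(a')|\le r\eta.\tag{2}$$

For $i\ge1$, let $\hat c_i$ be the average of $n_0=\lceil2R^2\eta^{-2}\log(4m/\delta)\rceil$ measurements of $g_i(a^0)$. Put $c_i=\max\{\hat c_i-\eta,\,h_i+\epsilon\}$. Using a Lipschitz envelope as in SafeOpt, let $l_{ij}(t)$ be

$$\min\Big\{L,\ \max_{s\in T_j}\big(\mu_{ij}(s)-w_j(s)-L|s-t|\big)\Big\},$$

rounded down to a multiple of $\eta/d$. The certified grid points are

$$\mathcal C=\Big\{a\in\prod_jT_j:\ c_i+\sum_jl_{ij}(a_j)\ge h_i+\eta\ \text{ for all }i\ge1\Big\}.$$

Both $\mu_{ij}$ and $w_j$ vanish at $a_j^0$, so $a^0\in\mathcal C$ on every run.

Let $I_j$ be the longest run of consecutive grid points that contains $a_j^0$ and lies in the projection $\{b_j:b\in\mathcal C\}$. The candidate set and acquisition function are

$$\mathcal S=\mathcal C\cap\prod_jI_j,\qquad W(a)=\sum_jw_j(a_j).$$

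Maximizing $W$ over $\mathcal S$ is a multiple-choice knapsack problem with $m$ constraints and polynomially bounded integer weights.

### 4.3 Safe Probes

**One constraint.** Choose $b_j\in\arg\max_{t\in T_j}l_{1j}(t)$ for each $j$. Replacing any coordinates of a point of $\mathcal C$ by those of $b$ keeps it in $\mathcal C$. We can therefore safely use a Hadamard design (Plackett & Burman, 1946; see Rejwan & Mansour, 2020, for its use in bandits).

Let $q$ be the power of two with $d<q\le2d$. Let $H$ consist of $d$ nonconstant columns of the Sylvester Hadamard matrix of order $q$. For $p\in\{a,a^0\}$ and each row $r$, evaluate the point whose $j$th coordinate is $p_j$ if $H_{rj}=1$ and $b_j$ otherwise. Call the measurements $y_{ir}(p)$. The probe returns

$$\frac2q\sum_{r=1}^qH_{rj}\big(y_{ir}(a)-y_{ir}(a^0)\big),\qquad\text{with } N=2q,\quad\rho^2=8R^2/q.\tag{3}$$

**Several constraints.** A point $b$ that is best for all constraints may not exist. Instead, for each $j$, walk along $T_j$ from $a_j^0$ to $a_j$. For each step from $t$ to $t'$, find $b\in\mathcal C$ with $b_j=t$. Such a point exists because $t\in I_j$. Evaluate $b$ and the point obtained by changing $b_j$ to $t'$. Return the sum of the measured increments. Here

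$$N=2d/\tau,\qquad\rho^2=2R^2/\tau.\tag{4}$$

Different steps may use unrelated points $b$. The algorithm thus never has to find a safe path in $\mathcal A$.

**Algorithm 1** SafeProbeBO

1. Evaluate $a^0$ exactly $n_0$ times and compute the $c_i$.
2. Compute $\mathcal C$ and the $I_j$ from the current GPs, representing $\mathcal C$ by the tables $l_{ij}$.
3. Find $a\in\arg\max_{\mathcal S}W$.
4. If $W(a)>\eta$, probe at $a$, update the GPs and return to step 2.
5. Output $\widehat{\mathcal S}=\{a\in\mathcal A:[a]\in\mathcal S\}$ and $\hat a\in\arg\max_{a\in\mathcal S}\sum_j\mu_{0j}(a_j)$.

## 5 Theoretical Results

We first define a target region that does not depend on the algorithm.

**Definition 5.1.** *The $\epsilon$-reachable safe region $\mathcal R_\epsilon$ is the path component containing $a^0$ of $\{a:g_i(a)\ge h_i+\epsilon\text{ for all }i\ge1\}$.*

**Definition 5.2.** *An algorithm solves expansion if, on every instance and with probability at least $1-\delta$, it evaluates only safe points and outputs a set of safe points containing $\mathcal R_\epsilon$. It solves maximization if, with the same probability, it evaluates only safe points and outputs a safe $\hat a$ with $g_0(\hat a)\ge\sup_{\mathcal R_\epsilon}g_0-\epsilon$.*

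Evaluation and time budgets are required to hold on every run. Write

$$\Lambda=\log\frac{2(m+1)dBR}{\ell\epsilon\delta}.$$

**Theorem 5.1.** *For $m=1$, Algorithm 1 solves expansion and maximization together using*

$$O\Big(\frac{R^2d^2\Lambda^4}{\ell^4\epsilon^2}\Big)$$

*evaluations. Its running time, and the time to test membership in $\widehat{\mathcal S}$, are polynomial in $d,B,R,1/\ell,1/\epsilon$ and $\log(1/\delta)$.*

**Theorem 5.2.** *For every fixed $m\ge2$, the same conclusions hold with*

$$O\Big(\frac{B^2R^2d^4\Lambda^4}{\ell^6\epsilon^4}\Big)$$

*evaluations. The degree of the time bound is $O(m)$.*

Both theorems are proved in Appendix A.1. The final confidence intervals for the safety functions have length below $\epsilon$ throughout $\widehat{\mathcal S}$. H. Wang et al. (2024) use this width as their criterion for completed expansion.

In the lower bounds, all noise terms are independent $\mathcal N(0,R^2)$ variables.

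**Theorem 5.3.** *Let $\epsilon\le1/32$ and $\delta\le1/4$. For every $m\ge1$, solving either task requires more than $R^2d^2/(4096\epsilon^2)$ evaluations.*

Theorem 5.1 is therefore optimal in $d$ and $\epsilon$ up to logarithms. With unlimited computation, the method of Prajapat et al. (2024) attains the same rate for several constraints. Appendix A.2 proves both statements. The next theorem shows that efficient algorithms cannot attain that rate.

**Theorem 5.4.** *Fix $m\ge3$ and $c,\alpha>0$, and let $R=1$ and $\delta=1/20$. Suppose a randomized algorithm solves either expansion or maximization in time polynomial in $d,B,1/\ell,1/\epsilon$, using at most*

$$c\,(dB/\ell)^c\,\epsilon^{-4+\alpha}$$

*evaluations. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Here an algorithm is a probabilistic Turing machine that names rational points and reads observations to polynomially many bits. Its output set may have any representation. The proof is in Appendix A.3.

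## 6 Conclusion

First-order additive Gaussian kernels allow complete safe expansion and maximization in polynomial time. With one constraint, efficiency costs at most logarithmic factors in evaluations. With three or more, it raises the exponent of $1/\epsilon$ from 2 to 4, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For two constraints, we show only that the efficient exponent lies in $[2,4]$. We do not claim that the powers of $\ell$, or the factor $d^4$, are optimal. The hardness proof uses a polynomially small lengthscale. Higher-order additive kernels are not covered, and we report no experiments.

## References

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.

N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 68, 1950.

M. Garey and D. Johnson. *Computers and Intractability.* Freeman, 1979.

K. Kandasamy, J. Schneider, and B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. *ICML*, 2015.

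H. Kellerer, U. Pferschy, and D. Pisinger. *Knapsack Problems.* Springer, 2004.

J. Kirschner, M. Mutný, N. Hiller, R. Ischebeck, and A. Krause. Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. *ICML*, 2019.

T. Lattimore and C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

M. Mutný and A. Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*, 2018.

R. Plackett and J. Burman. The design of optimum multifactorial experiments. *Biometrika*, 33, 1946.

M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.

I. Rejwan and Y. Mansour. Top-k combinatorial bandits with full-bandit feedback. *ALT*, 2020.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

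Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

Y. Sui, V. Zhuang, J. Burdick, and Y. Yue. Stagewise safe Bayesian optimization with Gaussian processes. *ICML*, 2018.

I. Usmanova, Y. As, M. Kamgarpour, and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.

S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

H. Wang, X. Li, L. Zheng, A. Bhaumik, and P. Vadakkepat. Safe Bayesian optimization for complex control systems via additive Gaussian processes. arXiv:2408.16307, 2024.

K. Wang, B. Wilder, S. Suen, B. Dilkina, and M. Tambe. Harnessing heterogeneity: learning from decomposed feedback in Bayesian modeling. arXiv:2107.03003, 2021.

M. Warmuth and D. Haussler. On the complexity of iterated shuffle. *JCSS*, 28, 1984.

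## A Detailed Proofs

### A.1 Proofs of Theorems 5.1 and 5.2

**Lemma A.1.** *The procedures of Section 4.3 are probes with the parameters in (3) and (4).*

*Proof.* In the first procedure, the noiseless value of $y_{ir}(p)$ is a constant independent of $r$ plus

$$\tfrac12\sum_jH_{rj}\big(f_{ij}(p_j)-f_{ij}(b_j)\big).$$

The columns of $H$ are orthogonal and sum to zero. The noiseless value of (3) is therefore $f_{ij}(a_j)-f_{ij}(a_j^0)=f_{ij}(a_j)$. The error combines $2q$ noise terms with coefficients $\pm2/q$.

In the second procedure, each noiseless increment is $f_{ij}(t')-f_{ij}(t)$, so the sum telescopes. Each coordinate uses at most $2/\tau$ noise terms, with coefficients $\pm1$.

In both cases the coefficients are fixed before the batch. Iterating the conditional moment generating function bound gives the stated $\rho^2$. ∎

Let $\mathcal E$ be the event that $|\hat c_i-g_i(a^0)|\le\eta$ for all $i\ge1$, and that $|\mu_{ij}-f_{ij}|\le w_j$ at all times for all $i,j$. By Lemma A.1, (1) and a union bound, $\Pr(\mathcal E)\ge1-\delta$.

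**Lemma A.2.** *On $\mathcal E$, all evaluated points and all points of $\widehat{\mathcal S}$ are safe.*

*Proof.* We have $g_i(a^0)-2\eta\le c_i\le g_i(a^0)$. Lipschitz continuity gives

$$\mu_{ij}(s)-w_j(s)-L|s-t|\le f_{ij}(t)\le L.$$

Thus the cap at $L$ has no effect, $l_{ij}\le f_{ij}$, and $g_i\ge h_i+\eta$ on $\mathcal C$. Every point in the statement lies within sup-distance $\tau$ of the corresponding $\mathcal C$. Apply (2). ∎

**Lemma A.3.** *On $\mathcal E$, at termination, $\mathcal R_\epsilon\subseteq\widehat{\mathcal S}$ and $g_0(\hat a)\ge\sup_{\mathcal R_\epsilon}g_0-3\eta$.*

*Proof.* Take a path in $\mathcal R_\epsilon$ from $a^0$ to $a$, and subdivide it into steps of sup-length less than $\tau$. The roundings of consecutive points differ by at most one grid step in each coordinate. Changing these coordinates one at a time gives a grid walk from $a^0$ to $[a]$. Every vertex $b$ is within sup-distance $2\tau$ of the path, so $g_i(b)\ge h_i+8\eta$ for $i\ge1$.

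We show by induction that the walk stays in $\mathcal S$. Suppose $b\in\mathcal S$, and let the next vertex $b'$ differ in coordinate $j$. At termination $W(b)\le\eta$, so

$$\begin{aligned}
c_i+\sum_rl_{ir}(b'_r)&\ge c_i+\sum_r\big(\mu_{ir}(b_r)-w_r(b_r)\big)-L\tau-\eta\\
&\ge g_i(b)-2\eta-2W(b)-2\eta\\
&\ge h_i+2\eta.
\end{aligned}$$

Hence $b'\in\mathcal C$. The value $b'_j$ lies in the projection of $\mathcal C$ and is adjacent to $b_j\in I_j$. Maximality of $I_j$ gives $b'_j\in I_j$, so $b'\in\mathcal S$. This proves $[a]\in\mathcal S$.

On $\mathcal S$, the function $g_0(a^0)+\sum_j\mu_{0j}$ approximates $g_0$ within $\eta$. Therefore $g_0(\hat a)\ge g_0([a])-2\eta\ge g_0(a)-3\eta$. ∎

The next bound uses the usual feature truncation argument (Srinivas et al., 2010; Vakili et al., 2021).

**Lemma A.4.** *Every $n$-point Gram matrix $K$ of $k_j$ or $\bar k_j$ satisfies*

$$\log\det(I+K/\lambda)\le\Gamma_n:=5\ell^{-2}\log^2(e+4n/\lambda).$$

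*Proof.* The kernel $k_j$ has features $\sqrt{v_j}\,e^{-t^2/(2\ell_j^2)}(t/\ell_j)^r/\sqrt{r!}$ for $r\ge0$. The sum of their squares over $r\ge p$ is at most

$$\Pr\big(\mathrm{Poisson}(\ell^{-2})\ge p\big)\le e^{2\ell^{-2}-p}.$$

Centering multiplies this bound by at most 4.

Put $U=\log(e+4n/\lambda)$ and $p=\lceil2\ell^{-2}+U\rceil$. Splitting the features at $p$ gives $K=K'+K''$, with both parts positive semidefinite. Here $K'$ has rank at most $p$ and trace at most $4n$, while $\operatorname{tr}K''\le\lambda$. Concavity of $\log\det$ gives

$$\log\det(I+K/\lambda)\le\log\det(I+K'/\lambda)+\operatorname{tr}K''/\lambda\le pU+1\le\Gamma_n.\qquad∎$$

**Lemma A.5.** *On every run, the number of probes is $O(d\ell^{-2}\Lambda^2+d^2\rho^2\ell^{-4}\Lambda^4/\epsilon^2)$.*

*Proof.* We apply the counting argument of Prajapat et al. (2024) to each coordinate. Suppose at least $n\ge1$ probes are made. Let $x_{js}$ be the posterior variance in coordinate $j$ at the $s$th probed point, just before that probe, divided by $\lambda$. The determinant chain rule gives

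$$\sum_{s\le n}\log(1+x_{js})\le\Gamma_n.$$

Thus at most $2d\Gamma_n$ of these probes have some $x_{js}>1$. For every other probe, (1), Cauchy–Schwarz and $x\le2\log(1+x)$ on $[0,1]$ give

$$\eta^2<W^2\le4d\rho^2\big(1+\Gamma_n+2\log(1/\delta')\big)\sum_j\log(1+x_{js}).$$

Summing,

$$n\le2d\Gamma_n+\frac{4d^2\rho^2}{\eta^2}\,\Gamma_n\big(1+\Gamma_n+2\log(1/\delta')\big).\tag{5}$$

The right side is at most $A\log^4(e+4n/\lambda)$, where $A$ and $1/\lambda$ are at most $e^{O(\Lambda)}$. Since $\log^4y=O(\sqrt y)$ for $y\ge e$, this forces $n\le e^{O(\Lambda)}$. Hence $\Gamma_n=O(\ell^{-2}\Lambda^2)$. Substitute this into (5). ∎

**Lemma A.6.** *For fixed $m$ and any sets $T'_j\subseteq T_j$, one can maximize a tabulated additive function over $\mathcal C\cap\prod_jT'_j$, or detect that this set is empty, in polynomial time.*

*Proof.* Use the standard knapsack recursion (Kellerer et al., 2004). After processing $j$ coordinates, store the best objective value and a predecessor for each attainable vector $(\sum_{r\le j}l_{ir}(a_r))_{i=1}^m$. Each $l_{ir}$ is a multiple of $\eta/d$ in $[-2L,L]$. There are $d$ layers, $O(d^2L/\epsilon)^m$ states per layer, and at most $1+1/\tau$ transitions per state. ∎

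*Proof of Theorems 5.1 and 5.2.* Lemma A.5 gives termination, and Lemmas A.2 and A.3 give correctness. On $\mathcal E$, for $a\in\widehat{\mathcal S}$ and $i\ge1$, the estimate $\hat c_i+\sum_j\mu_{ij}([a]_j)$ is within $3\eta$ of $g_i(a)$. This gives intervals of length $6\eta<\epsilon$.

With $n$ probes there are at most $n_0+Nn$ evaluations. In (3), $N\le4d$ and $N\rho^2=16R^2$. In (4),

$$N=O\Big(\frac{d^{3/2}B}{\ell\epsilon}\Big),\qquad N\rho^2=O\Big(\frac{d^2B^2R^2}{\ell^2\epsilon^2}\Big).$$

Lemma A.5 now gives both budgets.

Applying Lemma A.6 with one coordinate fixed computes the projections of $\mathcal C$ and the points used in (4). Further calls compute the acquisition point and $\hat a$. Membership in $\widehat{\mathcal S}$ is checked directly from the tables.

Finite precision suffices because all matrices have polynomially bounded condition numbers. Compute each $\mu_{ij}$ within $\eta/(4d)$, and overestimate each $w_j$ by an amount between $\eta/(4d)$ and $\eta/(2d)$, keeping the exact zeros at $a_j^0$. The confidence bounds remain valid. Every probe then has exact width above $\eta/2$, which changes (5) by at most a factor of 4. ∎

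### A.2 Proof of Theorem 5.3

*Proof.* We adapt the hypercube argument for linear bandits (Lattimore & Szepesvári, 2020, Chapter 24). Take $v_j=1$, $\ell_j=\ell$, $a^0=0$ and all $h_i=-\epsilon$. The function

$$\varphi(t)=\frac{k_1(t,1)-k_1(t,-1)}{1-e^{-2/\ell^2}}$$

increases from 0 to 1 on $[0,1]$ and has RKHS norm at most 2. For $\theta\in\{\pm1\}^d$, let

$$G_\theta(a)=\frac{16\epsilon}{d}\sum_j\theta_j\varphi(a_j).$$

Its norm is at most $32\epsilon/\sqrt d\le B$.

For expansion, set $g_1=G_\theta$ and all other functions to zero. Then $\mathcal R_\epsilon=\{G_\theta\ge0\}$, since this set is convex in the coordinates $\varphi(a_j)$. Suppose one output is correct for both $\theta$ and $\theta'$. It contains the corner indicating $\{j:\theta_j=1,\theta'_j=-1\}$. Safety under $\theta'$ limits this index set to $d/16$ elements. By symmetry, $\theta$ and $\theta'$ differ in at most $d/8$ places. A correct output therefore determines $\theta$ up to $d/8$ errors.

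For maximization, set $g_0=G_\theta$ and all other functions to zero. If $\hat a$ is correct, thresholding each $\varphi(\hat a_j)$ at $1/2$ again makes at most $d/8$ errors.

In either case we obtain an estimator with at most $\frac34\cdot\frac d8+\frac d4=\frac{11d}{32}$ expected errors. Now suppose the budget is $T\le R^2d^2/(4096\epsilon^2)$. Flipping one sign changes the observation means by at most $32\epsilon/d$. The two runs have Kullback–Leibler (KL) divergence at most $1/8$, hence total variation distance at most $1/4$. For uniform $\theta$, each sign is therefore estimated incorrectly with probability at least $3/8>11/32$, a contradiction. ∎

**Attainability with unlimited computation.** The argument of Prajapat et al. (2024) extends to several constraints as follows. Apply (1) to each $g_i$ with the full kernel $k$, $\rho=R$ and $\delta'=\delta/(m+1)$. Let

$$P=\{a:\mu_i(a)-w(a)\ge h_i\text{ for all }i\ge1\}.$$

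While some point of $P\cup\{a^0\}$ has $w>\epsilon/4$, evaluate it. Since $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, the log-determinant is at most $d\Gamma_n$. The count in Lemma A.5, applied to this single GP, gives $O(R^2d^2\ell^{-4}\Lambda^4/\epsilon^2)$ evaluations.

On the confidence event, $P$ is always safe. At termination, $\mu_i-w\ge h_i+\epsilon/2$ on $\mathcal R_\epsilon\cap(P\cup\{a^0\})$. Thus $P\cap\mathcal R_\epsilon$ is nonempty, open and closed in $\mathcal R_\epsilon$, so $\mathcal R_\epsilon\subseteq P$. Maximizing $\mu_0$ over $P$ loses at most $\epsilon/2$.

### A.3 Proof of Theorem 5.4

We construct a thin safe set on which certain additive functions are nearly integers. Where they are nearly zero, adding them to a constraint with weight of order $\epsilon$ changes the observations only by order $\epsilon^2$. An algorithm that cannot detect this change must keep them near zero. Reaching the far end of the safe set under that restriction will require solving an NP-complete problem.

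**Construction.** We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey & Johnson, 1979). The input consists of distinct triples $X_1,\dots,X_{d-1}\subseteq\{1,\dots,n\}$ with $3\mid n$. The question is whether some of them partition $\{1,\dots,n\}$. We have $d\le n^3$ and may assume $n$ is large. Our encoding by interleaved words resembles those used for shuffle problems (Warmuth & Haussler, 1984).

Fix an integer $C>\max\{4,(16c+10)/\alpha\}$, and set

$$\epsilon=n^{-C},\qquad F=4n+2,\qquad\kappa=3(2n+5)^2\epsilon.$$

Assign a word to each coordinate:

- Coordinate $j<d$, a *follower*, has the elements of $X_j$ in increasing order, followed by $n+1$.
- Coordinate $d$, the *driver*, has $1,2,\dots,n$, followed by $n/3$ copies of $n+1$.

For $x\in[0,F]^d$, coordinate $j$ carries a mass $p_j$ and a label $z_j$. Suppose its $\nu$th letter is $e$. As $x_j$ passes through $3\nu-3,\,3\nu-2,\,3\nu-1,\,3\nu$, the pair $(p_j,z_j)$ moves linearly through

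$$(0,2e),\quad(1,2e),\quad(1,2e+1),\quad(0,2e+1).$$

At a junction between letters, use the later label. After the last letter, the pair stays constant. Labels lie in $[2,2n+3]$, and a noninteger label always has mass 1.

Let $\pi_r(t)=\min\{1,\max\{0,t-r+1\}\}$. Define the counter $\psi_{je}=\sum_\nu\pi_{3\nu-1}(x_j)$, summing over the positions of letter $e$ in word $j$. For $q=0,1,2$ and $e=1,\dots,n+1$, put

$$M_q=\sum_{j<d}p_jz_j^q-p_dz_d^q,\qquad u_e=\sum_{j<d}\psi_{je}-\psi_{de}.$$

A letter $e$ in position $\nu$ contributes

$$(2e)^q\pi_{3\nu-2}+(2e+\pi_{3\nu-1})^q-(2e)^q-(2e+1)^q\pi_{3\nu}$$

to $p_jz_j^q$. Hence every $M_q$ and $u_e$ is a linear combination of the functions $\pi_r(x_j)$ and $\pi_r(x_j)^2$, with absolute coefficients summing to $O(n^6)$.

**Lemma A.7.** *If $M_0\le3\epsilon$, $M_1\ge-3\epsilon$ and $M_2\le3\epsilon$, then $|M_0|\le\kappa$ and every $u_e$ is within $2\kappa$ of an integer.*

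*Proof.* For $b,b'\in[0,2n+4]$,

$$\sum_{j<d}p_j(z_j-b)(z_j-b')-p_d(z_d-b)(z_d-b')=M_2-(b+b')M_1+bb'M_0\le\kappa.\tag{6}$$

Taking $b=b'=z_d$ shows that $M_2-2z_dM_1+z_d^2M_0\ge0$. Therefore

$$z_d^2M_0\ge-3\epsilon(1+2z_d),\qquad2z_dM_1\le3\epsilon(1+z_d^2),$$

and so $|M_0|,|M_1|\le\kappa$.

By construction, $\psi_{je}\equiv\pi_{2e+1}(z_j)\pmod1$. The function $\pi_{2e+1}$ is 1-Lipschitz and maps integers to integers. There are two cases.

*Some follower $j$ has a noninteger label.* Then $p_j=1$, and

$$M_0=(1-p_d)+\sum_{r\ne j,d}p_r\le3\epsilon<1.$$

All other followers therefore have integer labels. Moreover,

$$M_1=z_j-z_d+(1-p_d)z_d+\sum_{r\ne j,d}p_rz_r,$$

so $|z_j-z_d|\le|M_1|+(2n+3)M_0\le2\kappa$. The claim follows from $u_e\equiv\pi_{2e+1}(z_j)-\pi_{2e+1}(z_d)\pmod 1$.

*All followers have integer labels.* Now $u_e\equiv-\pi_{2e+1}(z_d)\pmod1$. If $z_d$ is an integer, we are done. Otherwise $p_d=1$. Apply (6) with $b=\lfloor z_d\rfloor$ and $b'=b+1$. The follower terms are nonnegative, so $(z_d-b)(b+1-z_d)\le\kappa$. Thus $z_d$ is within $2\kappa$ of an integer. ∎

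**Lemma A.8.** *(a) If an exact cover exists, there is a path from $0$ to a point with $x_d=F$ along which $M_0=M_1=M_2=0$.*

*(b) If some point has $x_d\ge4n$, $M_0<1$ and $|u_e|<1$ for all $e$, then an exact cover exists.*

*Proof.* (a) For $e=1,\dots,n$, move the driver through letter $e$ together with the follower that covers $e$. This is that follower's next letter, because its word is sorted. Then pair the driver's last $n/3$ letters with the final letters of the $n/3$ chosen followers. Throughout, the moving coordinates have equal masses and, whenever these are positive, equal labels. All other masses vanish. Finally, move the driver alone from $4n$ to $F$, with mass zero.

(b) We have $p_d=0$, so every follower has mass below 1. All counters are then integers, and every $u_e$ is zero. The equation $u_{n+1}=0$ says that $n/3$ followers have counted their final letter. Each of them has also counted its three elements. The equations $u_e=0$ for $e\le n$ say that every element is counted once. These $n/3$ triples are therefore disjoint and form an exact cover. ∎

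We next realize the construction in the Gaussian RKHS. We use three facts from Aronszajn (1950). Restriction does not increase norms. Products satisfy $\|fg\|_{kk'}\le\|f\|_k\|g\|_{k'}$. If $bk-k'$ is positive semidefinite, then $\|f\|_k\le\sqrt b\,\|f\|_{k'}$.

Take $v_j=1$ and $\ell_j=\ell=1/(nF)$. For a standard Gaussian $G$ and $r=1,\dots,F$, define

$$t_r=\frac{r-1/2}{F},\qquad s_r(t)=\Pr\big(t_r\le t+\sqrt2\,\ell G\le2\big),\qquad\xi=2e^{-n^2/16}.$$

**Lemma A.9.** *The functions $s_r$ and $s_r^2$ have $k_1$-norm at most $\ell^{-2}$. There is an increasing homeomorphism $\chi:[0,1]\to[0,F]$ such that*

$$|s_r(t)-\pi_r(\chi(t))|\le3F\xi\quad\text{for all }r,t,\qquad\chi(t_{F-1})>4n.$$

*Proof.* Let $k'(s,t)=e^{-(s-t)^2/(4\ell^2)}$. Then

$$s_r=\frac1{2\sqrt\pi\,\ell}\int_{t_r}^2k'(\cdot,v)\,dv,$$

so $\|s_r\|_{k'}\le1/\ell$. We have $(k')^2=k_1$. Comparing Fourier transforms shows that $\sqrt2k_1-k'$ is positive semidefinite. Both norm bounds follow.

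Each $s_r$ is strictly increasing on $[0,1]$, because its derivative is a positive multiple of $k'(t,t_r)-k'(t,2)$. For $t\in[(r-1)/F,r/F]$ and $r'\ne r$, we have $|t-t_{r'}|\ge n\ell/2$. Gaussian tail bounds give

$$|s_{r'}(t)-\mathbf 1\{r'<r\}|\le\xi.$$

Likewise, $s_r(0)\le\xi$ and $s_r(1)\ge1-\xi$ for every $r$.

Let $\chi$ be the increasing affine rescaling of $\sum_rs_r$ with range $[0,F]$. The rescaling changes values by at most $F\xi$. Hence, on the $r$th interval,

$$|\chi(t)-(r-1+s_r(t))|\le2F\xi.$$

Applying the 1-Lipschitz functions $\pi_{r'}$ proves the approximation. Finally, $s_{F-1}(t_{F-1})=1/2+o(1)$, so $\chi(t_{F-1})=4n+1/2+o(1)$. ∎

*Proof of Theorem 5.4.* Regard $M_q$ and $u_e$ as functions on $\mathcal A$ through $x_j=\chi(a_j)$. Replace each $\pi_r(x_j)$ in their expansions by $s_r(a_j)$, and call the results $\tilde M_q$ and $\tilde u_e$. By Lemma A.9, these are additive functions of norm $O(n^{10})$. For large $n$, they differ from the originals by at most $\epsilon^2$ everywhere.

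Set $B=n^{11}$, $a^0=0$ and all $h_i=-2\epsilon$. The *base instance* is

$$g_0=s_F(a_d),\qquad g_1=-\tilde M_0,\qquad g_2=\tilde M_1,\qquad g_3=-\tilde M_2,$$

with $g_i=0$ for $i>3$. Alternative instances replace only $g_1$, by

$$g_1^\theta=g_1+8\kappa\sum_e\theta_e\tilde u_e\quad(\theta\in\{\pm1\}^{n+1}),\qquad\text{or}\qquad g_1^*=g_1-s_F(a_d).$$

All these instances satisfy the norm bound and the margin condition at $a^0$.

Simulate the algorithm on the base instance. Say that it *names* a point if it evaluates that point or recommends it as $\hat a$. Accept if it names a point of

$$\mathcal Y=\{a:a_d\ge t_{F-1}\}.$$

The functions $s_r$ can be computed, and Gaussian noise sampled, to polynomially many bits in polynomial time. The simulation thus takes time polynomial in $n$ and has total variation error $o(1)$.

We use one comparison in both cases below. Suppose two instances differ only in $g_1$, by $O(n^5\epsilon^2)$ on a set $\mathcal D$. Stop each run when it first names a point outside $\mathcal D$, recording that point but not its measurement. If $T$ is the evaluation budget, the chain rule bounds the KL divergence between the stopped runs by

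$$O(Tn^{10}\epsilon^4)=O(n^{16c+10}\epsilon^\alpha)=o(1).\tag{7}$$

Here we used $dB/\ell=O(n^{16})$. By Pinsker's inequality, the total variation distance is also $o(1)$.

*Suppose there is no exact cover.* Every base-safe point satisfies the hypotheses of Lemma A.7. At such a point, let $U(a)$ be the integer vector nearest to $(u_e(a))_e$. Then $|\tilde u_e-U_e|\le3\kappa$ for all $e$. Define

$$\mathcal D=\{a:a\text{ is base-safe and }U(a)=0\}.$$

Lemmas A.8(b) and A.9 give $\mathcal D\cap\mathcal Y=\emptyset$. On $\mathcal D$,

$$|g_1^\theta-g_1|\le24(n+1)\kappa^2=O(n^5\epsilon^2),$$

so (7) applies uniformly in $\theta$.

Let $a$ be base-safe with $U(a)\ne0$. For uniform $\theta$, the integer $\langle\theta,U(a)\rangle$ is symmetrically distributed and is nonzero with probability at least $1/2$. It is therefore at most $-1$ with probability at least $1/4$. For these $\theta$, since $3(n+1)\kappa\le1/2$,

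$$g_1^\theta(a)\le\kappa+\epsilon^2-4\kappa<-2\epsilon,$$

so $a$ is unsafe in instance $\theta$.

Let $A$ be the first named point outside $\mathcal D$, if there is one. Safety in instance $\theta$ and (7) imply

$$\Pr_{\rm base}\big(A\text{ exists, is base-safe, and }\langle\theta,U(A)\rangle\le-1\big)\le\delta+o(1).$$

Averaging over $\theta$, the probability that $A$ exists and is base-safe is at most $4\delta+o(1)$. The probability that it exists and is base-unsafe is at most $\delta$. We accept with probability at most $5\delta+o(1)<1/3$.

*Suppose there is an exact cover.* By Lemma A.8(a), the base region $\mathcal R_\epsilon$ contains a point $a^\dagger$ with $a^\dagger_d=1$. We have $s_F(1)\ge1-\xi$, while $s_F(a_d)\le\xi\le\epsilon^2$ outside $\mathcal Y$.

If the algorithm solves maximization, its recommendation must therefore lie in $\mathcal Y$ with probability at least $1-\delta$.

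If it solves expansion, consider the event that it names no point of $\mathcal Y$ and outputs a set containing $a^\dagger$. Under $g_1^*$, the point $a^\dagger$ is unsafe, so this event has probability at most $\delta$. Applying (7) with $\mathcal D=\mathcal A\setminus\mathcal Y$ bounds its base probability by $\delta+o(1)$. But the base output contains $a^\dagger$ with probability at least $1-\delta$.

For either task, we accept with probability at least $1-2\delta-o(1)>2/3$. Thus Exact Cover by 3-Sets belongs to BPP, and $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
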